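\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\NOR}{NOR}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Universality of Gradient Flow from Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent on a suitably built neural network can imitate any efficient learning algorithm. The published constructions store the algorithm in hand-made weights and run it with prescribed steps. We show that the wiring of the network is enough. For every learning algorithm given by a Boolean circuit, we construct a graph of polynomial size with the following property. Place $\tanh$ neurons on the graph, draw all weights from the usual centered Gaussian initialization, and train all of them by gradient flow on the least squares loss. Then, with high probability, the network fits the training data and makes the predictions of the algorithm on new inputs. The same graph works for gradient descent and stochastic gradient descent with all sufficiently small learning rates. In this sense, every efficient learning algorithm is the implicit bias of some architecture.
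\end{abstract}

\section{Introduction}

Training a neural network is $NP$-hard in the worst case \cite{BR}, yet gradient methods often succeed once a good architecture has been found. In practice, and in neural architecture search \cite{ZL}, one varies the graph of the network, while the weights start at random and follow the gradient. It is natural to ask how much can be achieved by the choice of the graph.

Welper \cite{W} asked whether a network can always be redesigned so that it trains well. He showed that an extended network can reproduce the weights computed by any Turing machine. His extension has hand-made weights, uses Frank--Wolfe steps, and needs stop gradient operations. Its version with decreasing loss has exponential size. Abbe and Sandon \cite{AS} proved that stochastic gradient descent on networks of polynomial size emulates every polynomial time learner. Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS} extended this to mini-batches and full batches. In these constructions the program is written into the initial weights, and gradient steps of a prescribed length act as write operations.

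This leaves open whether the universality belongs to the architecture or to the special weights and steps. There is evidence for the second view. Abbe and Boix-Adser\`a \cite{AB} asked whether it survives for regular architectures and initializations, and proved limitations whenever training has a large symmetry group. For standard architectures, even the distribution of the random weights can decide what is learnable \cite{ACHK}.

In this article, we show that the architecture suffices. Given a learning algorithm, we construct a plain feed forward $\tanh$ network with three properties:
\begin{enumerate}
  \item All weights are independent centered Gaussians of variance one over the fan-in, as in \cite{LBOM}. None are shared or frozen.
  \item Training is gradient flow on the least squares loss, so that the loss decreases. The flow may be replaced by gradient descent with any small step sizes and any batch size.
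  \item The trained network fits the data and otherwise agrees with the algorithm.
\end{enumerate}
We are not aware of a published universality result for gradient flow from a standard random initialization. The graph is highly irregular and its size is a polynomial of very large degree, so the result concerns what is possible in principle.

That wiring can carry a program has been explored experimentally in \cite{GH}. The strong lottery ticket theorem \cite{MYSS} finds a given network inside a random one, but selects the graph after seeing the weights. Our graph depends neither on the weights nor on the data.

Several ingredients are borrowed. Wide random layers with a trained readout act as kernel machines \cite{RR,JGH,COB}. Random inputs reduce the gain of a saturating network for other signals \cite{CAR,SGGS}. Blocking gradients by saturation and extracting samples from gradients are ideas of \cite{AS,AKMSS}. Our queries to the data follow the combinatorial sparse recovery of \cite{CM}. The new part is a mechanism by which gradient flow assembles an arbitrary circuit from weights with random signs.

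Section \ref{sec:main} states the result and Section \ref{sec:overview} outlines the construction. Section \ref{sec:parts} provides its components. Section \ref{sec:learning} connects them and analyzes the training.

\section{The Main Result}
\label{sec:main}

An \emph{architecture} is a finite directed acyclic graph without multiple edges. It has input vertices with activations $x_1,\dots,x_d$, a constant vertex with activation $1$, and an output vertex. All other vertices are \emph{neurons}. For weights $W$, set
\[
  z_v=\sum_{u\to v}W_{uv}h_u,\qquad h_v=\tanh z_v,\qquad F(x,W)=z_{\rm out}.
\]
A neuron without incoming edges has activation zero and is called \emph{idle}. The initial weights are independent with
\begin{equation}
  W_{uv}\sim N\big(0,1/\text{fan-in}(v)\big).
  \label{eq:init}
\end{equation}

The data are $m$ pairs $(x^i,y^i)\in\{0,1\}^d\times\{0,1\}$. We call them \emph{admissible} if both labels occur and equal inputs have equal labels. An input $x\in\{0,1\}^d$ is \emph{covered} if it vanishes in all coordinates in which every $x^i$ vanishes. If no coordinate is identically zero on the data, every input is covered.

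A \emph{learning algorithm} is a Boolean circuit $A$ with $n$ gates. It receives the set $S$ of training pairs, as a sorted and padded list, together with an input $x$, and returns a prediction $A(S,x)\in\{0,1\}$. For example, $A$ may run a polynomial time Turing machine on $S$ and evaluate a primary network with the resulting weights, as in \cite{W}. Define
\[
  \bar A(S,x)=\begin{cases} y^i & \text{if }x=x^i,\\ A(S,x)&\text{if $x$ is not a training input.}\end{cases}
\]
If the algorithm fits its data, then $\bar A=A$. We train by gradient flow
\begin{equation}
  \frac{dW}{d\tau}=-\nabla\ell(W),\qquad \ell(W)=\frac1{2m}\sum_{i=1}^m\big(F(x^i,W)-y^i\big)^2,
  \label{eq:flow}
\end{equation}
and stop as soon as
\begin{equation}
  \ell(W)\le \epsilon^2/(8m).
  \label{eq:stop}
\end{equation}

\begin{theorem}
\label{thm:main}
For every learning algorithm $A$ and all $\epsilon,\delta\in(0,1)$, there is an architecture of size polynomial in $n,m,d,1/\epsilon,1/\delta$ with the following property. With probability at least $1-\delta$ over the initialization \eqref{eq:init}, simultaneously for all admissible data, the flow \eqref{eq:flow} meets the criterion \eqref{eq:stop} before time $1$, and the weights at which it stops satisfy
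\[
  |F(x,W)-\bar A(S,x)|\le\epsilon\qquad\text{for all covered }x\in\{0,1\}^d.
\]
\end{theorem}

The architecture is explicit and can be computed from $A$ in polynomial time. It does not have to be adapted to a discretization of the flow.

\begin{corollary}
\label{cor:gd}
For the same architecture, there is an $\eta_0>0$ with $1/\eta_0$ polynomial in $n,m,d,1/\epsilon,1/\delta$ such that the following holds for all learning rates $\eta_k\in(0,\eta_0]$ with $\sum_k\eta_k\ge1$. The conclusion of Theorem \ref{thm:main} is true for gradient descent, with time measured by the sum of the learning rates. For each admissible data set, it is true with probability at least $1-2\delta$ for stochastic gradient descent with independent uniform mini-batches of any size.
\end{corollary}

Parities are a standard example of a class that is hard for gradient methods on common architectures.

\begin{corollary}
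\label{cor:parity}
For all $d,k\ge1$ and $\epsilon,\delta\in(0,1)$, there is one architecture of polynomial size that learns every nonzero parity on $\{0,1\}^d$ from $d+k$ uniform samples. With probability at least $1-\delta-2^{1-k}$, the flow \eqref{eq:flow} from \eqref{eq:init} stops at a network that is $\epsilon$-close to the parity on the whole cube.
\end{corollary}

\begin{remark}
The lower bounds of \cite{AB} rely on permutations and sign changes of the inputs. These are not symmetries of an irregular graph with inputs in $\{0,1\}$. Statistical query lower bounds do not apply either, because the gradients are accurate enough to resolve single samples, cf.\ \cite{AKMSS}. Unlike in \cite{W}, the size depends on the running time of the algorithm and not only on its memory. We make no claim about the limit $\tau\to\infty$.
\end{remark}

\section{The Network: Overview}
\label{sec:overview}

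The graph can influence the sizes of the initial weights, but not their signs. We therefore encode a bit by whether an activation is close to zero or not.

\paragraph{Width acts as a learning rate.} Suppose that a neuron reads its inputs through many parallel copies of a small random network. Then its effective weights train at a speed proportional to the number of copies. On this time scale the individual weights barely move. We call such neurons \emph{units}.

\paragraph{Negation without signs.} Let a \emph{carrier} signal pass through a random chain of neurons, each of which also receives two \emph{controls}. If a control is on, the chain transmits much less of the carrier. A readout that has been trained on the carrier alone therefore computes the NOR of the controls.

\paragraph{Assembly.} At first the output is almost zero and the mean residual is positive. This drives a clock, and the clock saturates a number of timers. Before a timer saturates, it passes a pulse of gradient to the units attached to it. Three pulses train the gates, while their carriers are still small. The gates have three colors that alternate along every wire. This makes all unwanted interactions quadratic in the errors already present, so that errors do not accumulate with the depth. Afterwards, the carriers grow and the circuit starts to work.

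\paragraph{Reading and fitting.} Two further pulses connect the inputs and record the answers to a fixed list of queries about the data. The circuit recovers $S$ from the answers and evaluates $\bar A$. Finally, the output weights fit this single feature to the labels.

While a deep circuit switches, its derivatives can be exponentially large and could trap the flow. During these periods, we keep a saturated neuron on every route from the circuit to the output.

\section{Simulating Circuits with Random Weights}
\label{sec:parts}

\subsection{Circuits}
\label{sec:circuits}

Identify $x\in\{0,1\}^d$ with an integer in $[0,2^d)$. A \emph{query} is the indicator function $\psi$ of a set $\{x\in R:\ x_j=\iota\}$. Here $R$ is a residue class modulo one of the first $md$ primes, $j\le d$ and $\iota\in\{0,1\}$. Its \emph{answer} for a set of inputs is $1$ if $\psi(x)=1$ for some $x$ in the set, and $0$ otherwise.

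\begin{lemma}
\label{lem:sketch}
A set of at most $m$ inputs can be computed from its answers in polynomial time.
\end{lemma}

\begin{proof}
A class $R$ contains exactly one element of the set if and only if, for every $j$, exactly one of the two answers for $R$ and $j$ is $1$. In that case the answers spell out this element. A nonzero difference of two inputs has fewer than $d$ prime divisors. Hence every element is alone in its class for one of the first $md$ primes.
\end{proof}

We use two circuits of polynomial size. The \emph{query circuit} computes all values $\psi(x)$. The \emph{main circuit} receives $x$ and the answers for the two sets $\{x^i\}$ and $\{x^i:y^i=1\}$. It recovers $S$ by Lemma \ref{lem:sketch} and computes $1-\bar A(S,x)$. Both circuits consist of NOR gates with at most two arguments, called \emph{controls}.

We give all these gates the color $2$, and insert two negations of colors $3$ and $1$ into every wire between them. Colors are counted modulo $3$. Thus, if a control of a gate of color $j$ is itself a gate, it has color $j-1$.

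The circuits have three additional inputs $\mathit{open}_1$, $\mathit{open}_2$ and $\mathit{read}$. We add gates $\mathit{hold}_i=\NOR(\mathit{open}_i)$ of color $3$, with $i=1$ in the query circuit and $i=2$ in the main circuit. Each output gate $v_0$ of the query circuit is followed by an \emph{exit}
\begin{equation}
\begin{aligned}
  v_1&=\NOR(v_0), & v_2&=\NOR(v_1,\mathit{hold}_1),\\
  v_3&=\NOR(v_2,\mathit{read}), & v_4&=\NOR(v_3),
\end{aligned}
\label{eq:exit}
\end{equation}
with colors $3,1,2,3$. The output gate $v_0$ of the main circuit is followed by
\[
  v_1=\NOR(v_0),\qquad v_2=\NOR(v_1,\mathit{hold}_2),\qquad o=v_3=\NOR(v_2),
\]
with colors $3,1,2$. These gates count as part of their circuit.

As long as the additional inputs of a circuit are $0$, its gates $v_3$ equal $1$, whatever happens in the rest of the circuit. If $\mathit{open}_1=1$ and $\mathit{read}=0$, then $v_4=\psi(x)$. If $\mathit{read}=1$, then $v_4=1$. If $\mathit{open}_2=1$ and the answers are correct, then $o=\bar A(S,x)$.

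\subsection{Technical preliminaries}

Let $n_0$ be the number of units in Section \ref{sec:construction}, which is polynomial in $n,m,d$. Fix a large absolute integer $K$. Let $M$ be the least integer that exceeds both $(n_0m/(\epsilon\delta))^4$ and a sufficiently large constant depending on $K$. Set
\[
  Q=M^K,\qquad T=Q^K,\qquad U=T^K,\qquad \Lambda=U^K.
\]
The letter $C$ denotes absolute constants that do not depend on $K$. Only finitely many occur, and $K$ is chosen large compared to all of them.

We write $a\lesssim b$ for $|a|\le M^Cb$, and $a\gtrsim b$ for $a\ge M^{-C}b$. If both hold, we write $a\asymp b$. In $a\asymp\pm b$, the sign depends neither on time nor on the input. Note that $\log\Lambda\le M$. A quantity is
\begin{itemize}
  \item \emph{negligible} if its size is at most $T^CU^{-1/2}$,
  \item \emph{tiny} if its size is at most $U^C\Lambda^{-1/10}$,
  \item \emph{exponentially small} if its size is at most $\exp(-Q/M^C)$.
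\end{itemize}
An exponentially small quantity remains so after multiplication by $\Lambda^{CM}$. A neuron is \emph{on} if $|h|\ge1/2$, \emph{off} if $h\lesssim1/Q$, and \emph{saturated} if $|z|\gtrsim Q$. For a saturated neuron, $\sech^2z$ and $1-|h|$ are exponentially small.

To treat all training methods at once, we use the time $t=\Lambda\tau$. An \emph{approximate flow} is an absolutely continuous curve $W(t)$, starting at the initial weights, together with a measurable $\widehat W(t)$ such that
\begin{equation}
  \dot W=-\Lambda^{-1}\nabla\ell(\widehat W),\qquad \|\widehat W-W\|_\infty\le\Lambda^{-10}.
  \label{eq:approx}
\end{equation}
Activations, residuals $r=y-F$ and sensitivities $\Delta_v=\partial F/\partial z_v$ are always evaluated at $\widehat W$. We write $\avg{\cdot}$ for the average over the samples, so that $\dot W_{uv}=\Lambda^{-1}\avg{r\Delta_vh_u}$. We also set $\bar y=\avg y\in[1/m,1-1/m]$.

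\subsection{Random Chains}

A \emph{chain} has inputs $(c,u)\in[-1,1]\times[-1,1]^2$, the carrier and the controls. It consists of $L$ neurons, each padded with idle inputs to fan-in $4$. A missing control is represented by $0$. At initialization the chain computes $f(c,u)=f_L$, where
\[
  f_0=c,\qquad f_l=\tanh\zeta_l,\qquad \zeta_l=g_lf_{l-1}+g_l'\cdot u,
\]
and all coefficients are independent $N(0,1/4)$. Let $\vartheta=\E\sech^2(Z/4)<1$ for a standard Gaussian $Z$, and choose $L\le C\log Q$ with $\vartheta^L\le Q^{-7}$. Define
\[
  \chi=g_1\cdots g_L=\partial_cf(0,0),\qquad \Phi(c,u)=4^L\,\E[\chi f(c,u)].
\]

By the chain rule and induction on $l$, the random variable
\begin{equation}
  X=\prod_{l=1}^LC\,(1+|g_l|+|g_l'|)^2
  \label{eq:envelope}
\end{equation}
bounds all first and second partial derivatives of $f$ with respect to inputs and weights. This remains true if each weight is changed by at most $1$. By independence, each fixed moment of $X$ is at most $Q^C$.

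\begin{lemma}
\label{lem:chain}
On $[-1,1]^3$, we have $\Phi(0,u)=0$, $|\nabla_u\Phi|\le Q^C|c|$ and
\[
  e^{-3-L|u|^2}\le\partial_c\Phi\le1.
\]
If $|u|\ge1/2$, then $\partial_c\Phi\le Q^{-7}$.
\end{lemma}

\begin{proof}
For $c=0$, the output does not depend on $g_1$, so that $\Phi(0,u)=0$. Together with \eqref{eq:envelope}, this gives the bound on $\nabla_u\Phi$. Next,
\[
  \partial_c\Phi=\tilde\E\prod_{l=1}^L\sech^2\zeta_l\le1,
\]
where $\tilde\E$ has the density $\prod_l4g_l^2$ with respect to $\E$. Under $\tilde\E$ the coefficients are still independent and symmetric, the law of $g_l'$ is unchanged, and $\tilde\E g_l^2=3/4$. Hence $\tilde\E\zeta_l^2=\frac34\tilde\E f_{l-1}^2+\frac14|u|^2$. Since $|f_l|\le|\zeta_l|$, we obtain $\sum_l\tilde\E\zeta_l^2\le3+L|u|^2$. The lower bound follows from $\sech^2\zeta\ge e^{-\zeta^2}$ and Jensen's inequality.

The function $a\mapsto\E\sech^2(a+g_l'\cdot u)$ is a convolution of two symmetric unimodal functions, and thus maximal at $a=0$. For $|u|\ge1/2$, it is therefore at most $\vartheta$. Integrating out $g_L',\dots,g_1'$ in this order gives $\partial_c\Phi\le\vartheta^L$.
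\end{proof}

\subsection{Links and Units}

The network is made of the following parts.
\begin{itemize}
  \item A \emph{plain neuron} has at most $M$ inputs that are not idle. It has \emph{scale} $\omega$ if it is padded with idle inputs to fan-in $\omega^{-2}$. Without padding, we assign it scale $1$.
  \item A \emph{linear link} of \emph{rate} $\gamma$ from $u$ to $v$ consists of $N=\lceil\gamma\Lambda^3\rceil$ neurons. Each reads $u$, is padded to fan-in $\Lambda^2$, and feeds $v$.
  \item A \emph{gate link} of rate $\gamma\ge1$ consists of $N=\lceil\gamma\Lambda\rceil$ disjoint chains with common inputs. The last neuron of each chain feeds $v$.
  \item A \emph{unit} is a neuron that is fed by a single link and padded to fan-in $\Lambda^{20}$. The output vertex is padded in the same way and is fed by three linear links.
\end{itemize}
All rates lie in $[U^{-11},U^{11}]$. For a gate link, $f(c,u)$ and $\chi$ now denote the vectors in $\real^N$ formed by the $N$ chains at initialization. We use the inner product $(f,f')=\frac1N\sum_jf_jf_j'$ and its norm $\|\cdot\|$.

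The next lemma describes the training in terms of one parameter per link. Its hypothesis is
\begin{equation}
  |r|\le2,\quad|\Delta_v|\le2\qquad\text{for all samples, units and plain neurons.}
  \tag{H1}
\end{equation}

\begin{lemma}
\label{lem:links}
With probability at least $1-\delta$, the following hold for all data and approximate flows, as long as $t\le U^{12}$ and (H1) has been satisfied.
\begin{enumerate}
  \item A plain neuron of scale $\omega$ has weights $\asymp\pm\omega$ on its non-idle inputs, and they change by tiny amounts.
  \item A linear link from $u$ to $v$ has a parameter $w(t)\in\real$ such that, up to tiny errors, it contributes $wh_u$ to $z_v$, and
  \[
    w(0)=0,\qquad\dot w=\gamma\avg{r\Delta_vh_u}.
  \]
  \item A gate link to $v$ has a parameter $\theta(t)\in\real^N$ such that, up to tiny errors,
  \[
    z_v=(\theta,f(c,u)),\qquad\theta(0)=0,\qquad\dot\theta=\gamma\avg{r\Delta_vf(c,u)}.
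  \]
  \item For each gate link, $4^L(\chi,f)=\Phi$ up to a tiny error. The first and second derivatives of $f$ have norm at most $Q^C$, and $\|f(c,u)\|\ge1/C$ for $|u|\ge1/2$.
\end{enumerate}
The parameters are absolutely continuous. The formulas for $z_v$ and $\Phi$ hold together with their first derivatives in the inputs of the link, uniformly for inputs in $[-1,1]$. All entries of the gradient of the loss of a single sample are at most $4$ in absolute value.
\end{lemma}

The proof is given in Appendix \ref{app:links}. From now on, we assume this event.

\section{Application to Supervised Learning}
\label{sec:learning}

\subsection{Construction of the Network}
\label{sec:construction}

Every gate of the two circuits becomes a unit with a gate link. If it has color $j$, its carrier is the unit $c_j$ below. All other units have linear links:
\begin{itemize}
  \item The \emph{clock} reads the constant vertex.
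  \item There are nine \emph{basic timers}. Each reads its own \emph{hub}, an unpadded plain neuron fed by the clock. Their names and \emph{times} $\sigma$ are
  \[
  \begin{array}{ccccccccc}
    P_1&P_2&P_3&c_1&P_{\rm in}&\mathit{open}_1&P_{\rm mem}&\mathit{read}&\mathit{open}_2\\[2pt]
    T^{-16}&T^{-14}&T^{-12}&T^{-1}&Q^{-14}&Q^{-12}&Q^{-8}&Q^{-6}&Q^{-4}.
  \end{array}
  \]
  \item The timer $c_2$ reads $c_1$ and has time $T^{-9}$. The timer $c_3$ reads $c_2$ and has time $T^{-11}$.
  \item For each $j\le d$, an \emph{input latch} reads $x_j$. Both circuits use it in place of $x_j$.
  \item For each query, a \emph{sensitive} and a \emph{coarse memory latch} read the gate $v_4$ of its exit. The main circuit uses them as the answers for $\{x^i\}$ and $\{x^i:y^i=1\}$, respectively.
\end{itemize}

Every unit $v$ has a \emph{tap}, which is a plain neuron that reads only $v$. The tap feeds either a hub or the \emph{collector}, another unpadded plain neuron. Table \ref{tab:units} assigns to $v$ a \emph{strength} $\kappa_v$ and a \emph{gain} $\Gamma_v$, where
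\[
  \lambda_1=T^{-45},\qquad\lambda_2=T^{-35},\qquad\lambda_3=T^{-15}.
\]
The link into $v$ has rate $\gamma_v=\Gamma_v/\kappa_v$. Note that all gates of one circuit have the same rate. The tap of $v$ has scale $U\kappa_v$ if it feeds the collector, and $U^4\kappa_v$ if it feeds a hub. The constant vertex also has a tap, of scale $1/U$, that feeds the collector.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
unit & tap feeds & $\kappa_v$ & $\Gamma_v$\\
\hline
clock & collector & $U^{-3}$ & $1$\\
basic timer of time $\sigma$ & collector & $U^{-4}$ & $\sigma^{-3}$\\
$c_2$ & collector & $U^{-5}$ & $T^{57}$\\
$c_3$ & collector & $U^{-6}$ & $T^{39}$\\
input latch & hub of $P_{\rm in}$ & $U^{-7}$ & $Q^8$\\
query gate of color $j$ & hub of $P_j$ & $U^{-8}/\lambda_j$ & $4^LQ/\lambda_j$\\
sensitive memory latch & hub of $P_{\rm mem}$ & $U^{-9}$ & $Q^5$\\
coarse memory latch & hub of $P_{\rm mem}$ & $U^{-9}$ & $Q$\\
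main gate of color $j$ & hub of $P_j$ & $U^{-10}/\lambda_j$ & $4^LQ/\lambda_j$\\
\hline
\end{tabular}
\caption{The units of the network.}
\label{tab:units}
\end{table}

The output has links from the constant vertex, the collector and the gate $o$, with rates $1$, $1$ and $\rho=U^{-11}$. We call their parameters $b$, $a$ and $\beta$. Up to a tiny error,
\[
  F=b+a\,h_{\rm col}+\beta\,h_o.
\]
The graph is acyclic, because the five timers $P_\bullet$ feed only their own taps.

\paragraph{Plan of the proof.}
A \emph{route} is a path in which every link is counted as an edge from each of its inputs to its target. From each tap there is exactly one route to the output. Let $D_v$ be the derivative of $F$ with respect to $h_v$ along the route through the tap of $v$. Let $J_{vv'}$ be the derivative of $h_{v'}$ with respect to $h_v$ along all routes without taps, with $J_{vv}=1$. The chain rule gives
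\begin{equation}
  \Delta_v=\sech^2(z_v)\Big(D_v+\sum_{v'\ne v}J_{vv'}D_{v'}+J_{vo}\tilde\beta\Big)
  =\sech^2(z_v)\,(D_v+I_v+E_v),
  \label{eq:split}
\end{equation}
where $\tilde\beta-\beta$ is tiny. The \emph{internal} part $I_v$ collects the terms of the sum for which $v$ and $v'$ are gates of the same circuit. The \emph{external} part $E_v$ is the rest. For a gate with carrier $c$, define
\begin{equation}
  \alpha_v(t)=4^{-L}\gamma_v\int_0^t\avg{r\sech^2(z_v)D_v\,c}dt',\qquad e_v=\theta_v-4^L\alpha_v\chi.
  \label{eq:alpha}
\end{equation}

In Sections \ref{sec:timers}--\ref{sec:shield} we consider $t\le t_*=1/Q$ and use the variable $s=t^2$. We assume that (H1) and
\begin{align}
  |E_v|&\le\kappa_vU^{-1/2}&&\text{for all units and samples,}\tag{H2}\\
  \|e_v\|&\le1/T&&\text{for all gates}\tag{H3}
\end{align}
have held up to the current time. By integration, we derive estimates for the parameters. We then show that these estimates imply (H1)--(H3) with room to spare. The estimates hold initially and $W$ is continuous, so that the hypotheses hold on all of $[0,t_*]$.

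\subsection{The Clock and the Timers}
\label{sec:timers}

The tap of the constant vertex dominates the collector. Hence $h_{\rm col}=h_0(1+O(M^C/U))$ for a constant $h_0\asymp\pm1/U$. Up to tiny errors, (H1) gives $a\lesssim t/U$ and $\beta\lesssim\rho t$. Therefore $F=b+O(t/U)$ and $\dot b=\bar y-b+O(t/U)$. It follows that $b\asymp t$ and
\begin{equation}
  r=1-O(1/Q)\ \text{ on label }1,\qquad r\asymp-t\ \text{ on label }0.
  \label{eq:residual}
\end{equation}
Consequently, a sum of residuals with coefficients $\asymp1$ is $\asymp1$ if it contains a sample of label $1$. It is $\asymp-t$ if it is nonempty and contains none. In particular $a\asymp\pm t/U$, and
\begin{equation}
  D_v\asymp\pm\kappa_vt\qquad\text{for the clock and the timers,}
  \label{eq:drive}
\end{equation}
again up to tiny errors.

\begin{lemma}
\label{lem:timers}
Up to negligible errors, the clock has activation $\asymp\pm s$, and a timer of time $\sigma$ has activation
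\[
  h\asymp\pm\min(1,s/\sigma)^p,
\]
where $p=3$ for basic timers, $p=7$ for $c_2$ and $p=15$ for $c_3$. The timer is saturated for $s\ge Q\sigma$, and its parameter is at most $T^C$ in absolute value.

If the tap of $v$ feeds the hub of this timer, then $D_v/\kappa_v\asymp\pm t\,\pi(s)$ up to a negligible error. The \emph{pulse} $\pi\ge0$ does not depend on the sample and satisfies
\begin{equation}
  \int_0^s\pi\lesssim(s/\sigma)^3,\qquad\int\pi(s)\,(s/\sigma)^q\,ds\asymp1\quad(0\le q\le15).
  \label{eq:pulse}
\end{equation}
The lower bound already holds on an interval where $s\asymp\sigma$. For $s\ge Q\sigma$, the derivative $D_v$ is exponentially small.
\end{lemma}

\begin{proof}
By (H2), the external part changes any parameter by at most $C\Gamma_vU^{-1/2}$, which is negligible. We omit negligible terms. Since $ds=2t\,dt$, equations \eqref{eq:residual} and \eqref{eq:drive} give $dw/ds\asymp\pm\sech^2w$ for the clock. As $s\le Q^{-2}$, its activation is $\asymp\pm s$. The same holds for the hubs, because their taps are negligible.

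We treat the basic timers, $c_2$ and $c_3$ in this order. The input of the timer is $\asymp\pm\min(1,s/\sigma')^{p'}$, where $(\sigma',p')$ is $(1,1)$, $(T^{-1},3)$ and $(T^{-9},7)$, respectively. In all cases, $p=2p'+1$ and the gain is $(\sigma'/\sigma)^{2p'}/\sigma$. Put $\xi=s/\sigma$ and $\hat w=\pm(\sigma/\sigma')^{p'}w$. For the appropriate sign, Lemma \ref{lem:links} gives
\[
  \frac{d\hat w}{d\xi}\asymp\hat a\sech^2z,\qquad|z|\asymp\hat w\hat a,\qquad\hat a=\min(\xi,\sigma'/\sigma)^{p'}.
\]
Here $z$ is the pre-activation of the timer, whose dependence on the sample is negligible.

First, $\hat w\lesssim\xi^{p'+1}$. Thus $|z|\le1$ for $\xi\le\xi_0$, with some $\xi_0\asymp1$, and $\hat w\asymp\xi^{p'+1}$ there. Since $\hat w$ increases, $|z|\gtrsim\hat a$ for $\xi\ge\xi_0$. This makes the remaining integral of $\hat a\sech^2z$ at most $M^C$. Hence $\hat w\asymp\min(1,\xi)^{p'+1}$, which proves the first part.

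For a basic timer, set $\pi=\sigma^{-1}\min(1,\xi)^2\sech^2z$, with $z$ taken at a fixed sample. The formula for $D_v$ follows by multiplying the derivatives along its route. The remaining claims follow from $|z|\le1$ for $\xi\le\xi_0$ and $|z|\gtrsim\xi$ for $\xi\ge\xi_0$.
\end{proof}

\subsection{Assembling the Gates}

By \eqref{eq:alpha} and Lemma \ref{lem:links}, a gate has the pre-activation
\begin{equation}
  z_v=\alpha_v\Phi(c,u)+(e_v,f(c,u)),
  \label{eq:gate}
\end{equation}
up to a tiny error. We show that the first term dominates.

\begin{lemma}
\label{lem:gates}
Every gate satisfies $\alpha_v\lesssim Q$ and $\|e_v\|\le Q^C/T^2$. For $s\ge T^{-11}$, we have $\alpha_v\asymp\pm Q$. Moreover:
\begin{enumerate}
  \item[(G1)] $|\nabla_uh_v|\le Q^C(|c|+1/T)$ and $|\partial_ch_v|\le Q^C$.
  \item[(G2)] If some control is on, then $h_v\lesssim Q^{-6}$, whatever the other inputs are.
  \item[(G3)] If $s\ge T^{-11}$, the carrier is on and all controls are off, then the gate is saturated, with a fixed sign.
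\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_j$ and $\pi_j$ be the time and the pulse of $P_j$. By Lemma \ref{lem:timers}, the carriers have the following orders of magnitude:
\[
\begin{array}{c|ccc}
  s&c_1&c_2&c_3\\\hline
  \sigma_1=T^{-16}&T^{-45}&T^{-49}&T^{-75}\\
  \sigma_2=T^{-14}&T^{-39}&T^{-35}&T^{-45}\\
  \sigma_3=T^{-12}&T^{-33}&T^{-21}&T^{-15}
\end{array}
\]
The diagonal entries are the $\lambda_j$. For a gate of color $j$, equations \eqref{eq:alpha} and \eqref{eq:pulse} give
\[
  \alpha_v\lesssim Q\int\pi_j\,|c_j|/\lambda_j\,ds\lesssim Q.
\]
Now (G1) and (G2) follow from \eqref{eq:gate}, (H3) and Lemma \ref{lem:chain}. Since $f(0,0)=0$, we also have
\begin{equation}
  \|f\|\le Q^C(|c|+|u|),\qquad\|f-c\chi\|\le Q^C(c^2+|u|),\qquad|z_v|\le Q^C(|c|+|u|/T),
  \label{eq:small}
\end{equation}
the last bound up to a tiny error.

\emph{Activations during a pulse.} Fix $j$ and let $s\le Q\sigma_j$. The carrier $c_j$ is at most $Q^C\lambda_j$ in size. Controls that are not gates are latches or one of the timers $\mathit{open}_i$, $\mathit{read}$. By Lemma \ref{lem:timers} and the first bound in \eqref{eq:pulse}, they are at most $Q^Cs^3$, up to negligible errors. Hence these controls and the other two carriers are at most $Q^C\lambda_j/T^3$.

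Let $H_i$ be the largest $|h_v|$ over the gates of color $i$. By \eqref{eq:small},
\[
  H_i\le Q^C\big(|c_i|+H_{i-1}/T+\lambda_j/T^3\big).
\]
Taking the maximum over $i$ gives $H_i\le Q^C\lambda_j$ for all $i$. Substituting this twice gives
\begin{equation}
  H_j\le Q^C\lambda_j,\qquad H_{j+1}\le Q^C\lambda_j/T,\qquad H_{j+2}\le Q^C\lambda_j/T^2.
  \label{eq:levels}
\end{equation}
In particular $\sech^2z_v\ge1/2$ during the pulse. Then \eqref{eq:residual} and \eqref{eq:pulse} give $\alpha_v\asymp\pm Q$ for color $j$, once $s\ge Q\sigma_j$. With Lemma \ref{lem:chain}, this proves (G3).

\emph{The error.} By \eqref{eq:split}, up to a tiny error,
\[
  \dot e_v=\gamma_v\avg{r\sech^2(z_v)\big[D_v(f-c\chi)+I_vf+E_vf\big]}.
\]
The external part is negligible by (H2). We split the other terms according to the color $j$ of the gate whose tap they use. The terms of color $j$ are exponentially small for $s\ge Q\sigma_j$. Indeed, there are at most $2^M$ routes and all their factors are at most $Q^C$.

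Now let $s\le Q\sigma_j$. All gates of a circuit have the same rate. Hence, for $v'$ of color $j$ in the circuit of $v$,
\[
  \gamma_v\int\max_i|D_{v'}(x^i)|\,dt\le Q^C/\lambda_j.
\]
By (G1), each wire contributes a factor of at most $Q^C/T$, and at most $M^l$ routes of length $l$ start at $v$. Thus the sum of $|J_{vv'}|$ over these $v'\ne v$ is at most $Q^C/T^l$, where $l=1,2,3$ if $v$ has color $j+2$, $j+1$, $j$, respectively. By \eqref{eq:small} and \eqref{eq:levels}, the three cases are as follows.
\begin{itemize}
  \item Color $j+2$: we have $l=1$ and $\|f\|\le Q^C\lambda_j/T$.
  \item Color $j+1$: we have $l=2$ and $\|f\|\le Q^C\lambda_j$.
  \item Color $j$: we have $l=3$ and $\|f\|\le Q^C\lambda_j$. For the term $D_v$, we use $\|f-c\chi\|\le Q^C\lambda_j/T^2$.
\end{itemize}
In each case, the total contribution to $\|e_v\|$ is at most $Q^C/T^2$.
\end{proof}

Once the carriers are on, (G2) and (G3) say that the gates compute NOR. Their conclusions are stronger than their assumptions, so that they can be applied to any depth.

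\subsection{Reading the Data}

\begin{lemma}
\label{lem:latches}
The parameter of a latch always satisfies $w\lesssim\Gamma_v$. After its pulse, that is for $s\ge Q^{-13}$ for input latches and $s\ge Q^{-7}$ for memory latches, we have $|w|\ge1$ in the following cases and $w\lesssim1/Q$ otherwise:
\begin{enumerate}
  \item the input latch of $x_j$, if $x_j^i=1$ for some $i$;
  \item the sensitive latch of $\psi$, if $\psi(x^i)=1$ for some $i$;
  \item the coarse latch of $\psi$, if $\psi(x^i)=1$ and $y^i=1$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be the input of the latch. Up to terms with negligible integral,
\begin{equation}
  \frac{dw}{ds}=\pm\Gamma_v\,\pi(s)\avg{r\,\omega\,h\sech^2(wh)},
  \label{eq:latch}
\end{equation}
with coefficients $\omega\asymp1$. This gives $w\lesssim\Gamma_v$.

For an input latch, $h=x_j$. If no sample has $h=1$, then $w$ is negligible. Otherwise, by \eqref{eq:residual}, the right hand side has a fixed sign and its size is $\gtrsim\Gamma_v\pi(s)\sqrt s\,\sech^2w$. If $|w|$ stayed below $2$, then by \eqref{eq:pulse} the integral would be $\gtrsim Q^8Q^{-7}=Q$, a contradiction. Thus $|w|$ reaches $2$, and it stays above $1$ because the sign is fixed.

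For $s\ge Q^{-13}$, all carriers are on and the input latches represent $x$ correctly for every covered $x$. Hence the query circuit computes $\psi(x)$ at $v_0$. For $Q^{-11}\le s\le Q^{-7}$, the timer $\mathit{open}_1$ is on and $\mathit{read}$ is off. In this period, $v_4$ is saturated with a fixed sign if $\psi(x)=1$, and is $\lesssim Q^{-6}$ otherwise.

Consider a memory latch. By \eqref{eq:pulse}, the times $s\le Q^{-11}$ contribute $\lesssim Q^5Q^{-9}$ to $w$. The samples with $\psi=0$ contribute $\lesssim Q^5Q^{-6}$ in the period above, and the times $s\ge Q^{-7}$ are negligible. What remains of \eqref{eq:latch} has a fixed sign or vanishes. Without the factor $\sech^2w$, the size of its integral is
\[
  \asymp\Gamma_v,\qquad\asymp\Gamma_vQ^{-4},\qquad\text{or}\qquad0,
\]
according to whether the samples with $\psi=1$ include a label $1$, exist but all have label $0$, or do not exist. For $\Gamma_v=Q^5$, the first two values are $\gtrsim Q$. For $\Gamma_v=Q$, the first is $\gtrsim Q$ and the second is $\lesssim Q^{-3}$. We conclude as for the input latches.
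\end{proof}

For $s\ge Q^{-5}$, the timer $\mathit{read}$ is on and all $v_4$ are saturated. Then the memory latches present the correct answers, and the main circuit computes $1-\bar A(S,x)$ at its gate $v_0$. For $s\ge Q^{-3}$, also $\mathit{open}_2$ is on. We obtain for all covered $x$
\begin{equation}
\begin{aligned}
  \bar A(S,x)=1&\quad\Longrightarrow\quad o\text{ is saturated},\\
  \bar A(S,x)=0&\quad\Longrightarrow\quad\text{the control of $o$ is saturated and }z_o\lesssim Q^{-6}.
\end{aligned}
\label{eq:classes}
\end{equation}

\subsection{Shielding the Circuits}
\label{sec:shield}

Lemma \ref{lem:gates} improves (H3). We now improve (H2) to $|E_v|\le\kappa_vT^C/U$.

By Table \ref{tab:units}, every $D_{v'}$ that occurs in $E_v$ with a nonzero coefficient is at most $T^C\kappa_{v'}\le\kappa_vT^C/U$ in size. The same bound holds for $\tilde\beta$. Each edge of a route contributes a factor of at most $T^C$, and there are at most $2^M$ routes. Hence all routes that enter a saturated neuron together have an exponentially small contribution. So do all terms for which $D_{v'}$ is exponentially small. It remains to bound the total of the other routes by $T^C$.

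\emph{Case 1: $s\le T^{-2}$.} Here $c_1\lesssim T^{-3}$. By (G1), a gate of color $1$ that is entered through a control contributes at most $Q^C/T$, and any other gate at most $Q^C$. A route consists of a bounded number of other vertices and at most two runs of gates, along which the colors cycle. A route of length $l$ therefore contributes at most $T^C(Q^CT^{-1/3})^l$. There are at most $M^l$ such routes, and the sum over $l$ is at most $T^C$.

\emph{Case 2: $s\ge T^{-2}$.} Now $D_{v'}$ is exponentially small for all gates $v'$. Routes to timers and input latches have bounded length, and all routes of bounded length together contribute at most $T^C$. A route to a memory latch or to $o$ either has bounded length or passes through the gates $v_0,v_1,v_2,v_3$ of the last exit on its way. We claim that one of these four gates is saturated.

The carriers $c_2$ and $c_3$ are on. In the query circuit, for $s\le Q^{-13}$, the timers $\mathit{open}_1$ and $\mathit{read}$ are off. Thus $\mathit{hold}_1$ is on by (G3), $v_2$ is off by (G2), and $v_3$ is saturated by (G3). For $s\ge Q^{-13}$, the gate $v_0$ has its correct Boolean value, so that either $v_0$ or its negation $v_1$ is saturated. The same argument applies to the main circuit, with $Q^{-5}$ in place of $Q^{-13}$.

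This proves the claim about $E_v$. Together with the bounds on $D_v$ and $I_v$, it shows that the sensitivities of all units and plain neurons are at most $T^C/U$. With \eqref{eq:residual}, this improves (H1). Hence all conclusions above hold up to time $t_*$.

\subsection{Fitting the Labels}
\label{sec:fit}

Changing the signs of $h_o$, $\theta_o$ and $\beta$ in the notation if necessary, we assume that $o$ saturates at $+1$ in \eqref{eq:classes}. By \eqref{eq:residual} and \eqref{eq:classes}, we have $\dot\beta\gtrsim\rho$ for $Q^{-3/2}\le t\le t_*$. Before that, $|\dot\beta|\le3\rho$. Thus $\beta(t_*)\asymp\rho/Q$. Let $b_*=b(t_*)\asymp1/Q$ and let $w_{\rm cl}$ be the parameter of the clock.

We follow the flow from $t_*$ until the time $t_{\rm end}$ at which $\beta=\frac12-\frac1M$. We use a second continuity argument, whose hypotheses are (H1) and
\begin{equation}
\begin{gathered}
  |w_{\rm cl}|\ge\tfrac12|w_{\rm cl}(t_*)|,\qquad\|\theta_o-\theta_o(t_*)\|\le\sqrt Q,\qquad|a|\le1,\\
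  \beta\ge0,\qquad r\le-b_*/2\ \text{ on label }0,\\
  \text{the parameters of all other units have moved by at most }1/\Lambda^{1/20}.
\end{gathered}
\label{eq:boot}
\end{equation}

\paragraph{Reduction to two classes.}
Under \eqref{eq:boot}, all timers stay saturated, and the saturation statements in \eqref{eq:classes} remain true. Hence $\Delta_v$ is exponentially small for all units except the clock and $o$. Their parameters move by tiny amounts, which improves the last hypothesis.

In the rest of this section, we omit tiny errors. The collector does not depend on $x$. On covered inputs with $\bar A=1$, we have $h_o=1$. On covered inputs with $\bar A=0$, the carrier and the control of $o$ are saturated with fixed signs. All these inputs therefore share one vector $f_*$ of chain outputs, with $1/C\le\|f_*\|\le1$, and one pre-activation $z=(\theta_o,f_*)$. Consequently,
\begin{equation}
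  \text{on covered inputs, $F$ depends only on $\bar A(S,x)$.}
  \label{eq:two}
\end{equation}
Let $r_0$ and $r_1$ be the residuals of the two labels, and $\bar r=\bar yr_1+(1-\bar y)r_0$. Lemma \ref{lem:links} gives
\begin{equation}
  \dot b=\bar r,\qquad\dot\beta=\rho\big(\bar r-(1-\bar y)\,r_0\,(1-\tanh z)\big),\qquad\dot z=\mu\beta r_0\sech^2z,
  \label{eq:final}
\end{equation}
where $\mu=\gamma_o\|f_*\|^2(1-\bar y)\ge1$.

Since $|\dot z|\le U^Ce^{-2|z|}$ and $t\le U^{12}$, we have $|z|\le C\log U$. The same bound holds for $w_{\rm cl}$. The parameter $\theta_o$ moves only in the direction $f_*$, so that $\|\theta_o-\theta_o(t_*)\|\lesssim1$.

\paragraph{The residuals.}
By \eqref{eq:boot}, the variable $z$ decreases from $z(t_*)\lesssim Q^{-6}$. Let $G(\zeta)=\int_0^\zeta\cosh^2$. Then
\[
  \frac d{dt}G(-z)\gtrsim\beta/Q,\qquad\frac d{dt}\beta^2\le C\rho\beta.
\]
Hence $G(-z)\gtrsim\beta^2/(Q\rho)$, unless $\beta\lesssim\sqrt{Q\rho}$. Since $1-\tanh\zeta\le2/G(\zeta)$ for $\zeta>0$, in both cases $\beta(1+\tanh z)\lesssim\sqrt{Q\rho}$.

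Write $\approx$ for equality up to errors $\lesssim1/U$. We have shown $\beta\tanh z\approx-\beta$, and also $a\,h_{\rm col}\approx0$. Therefore
\[
  r_0\approx\beta-b,\qquad r_1\approx1-b-\beta,\qquad\bar r\approx R:=\bar y-b-(2\bar y-1)\beta.
\]
Since $|\dot\beta|\le C\rho$, we get $\dot R\approx-R$, and so $R\approx(\bar y-b_*)e^{-(t-t_*)}$. Moreover,
\[
  b=\bar y-(2\bar y-1)\beta-R,\qquad-r_0\approx\bar y(1-2\beta)-R,\qquad r_1\approx(1-\bar y)(1-2\beta)+R.
\]
For $t\le t_*+M$, we have $\beta\approx0$, so that $b$ and $-r_0$ are at least $b_*-M^C/U$. For $t\ge t_*+M$, we have $R\approx0$, so that $b\gtrsim1$ and $-r_0\gtrsim1$.

By \eqref{eq:final}, the parameter $\beta$ increases throughout, and $\dot\beta\gtrsim\rho$ in the second period. Hence $t_{\rm end}\lesssim1/\rho$, which is less than $U^{12}$. At that time $|r_0|,|r_1|\le3/M$, so that \eqref{eq:stop} is satisfied.

\paragraph{The clock does not run back.}
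The mean residual may become slightly negative, so we must still improve the hypotheses on $w_{\rm cl}$ and $a$. The collector is now a function of $w_{\rm cl}$ alone, and
\[
  \frac d{dt}(b+a\,h_{\rm col})=\Big(1+h_{\rm col}^2+\gamma_{\rm cl}\,\big(a\,\partial h_{\rm col}/\partial w_{\rm cl}\big)^2\Big)\,\bar r.
\]
We have $\bar r=\bar y-(b+a\,h_{\rm col})-B$, with $B=\beta\,(\bar y+(1-\bar y)\tanh z)$. Thus $\frac d{dt}|\bar r|\le-|\bar r|+|\dot B|$. Since $\beta$ and $\tanh z$ are monotone and bounded,
\[
  \int_{t_*}^t|\bar r|\le C.
\]
From $h_{\rm col}=h_0(1+O(M^C/U))$, it follows that $a/h_0\approx b$. In particular $a\lesssim1/U$.

The derivative of the collector with respect to the activation of the clock is also constant, up to a relative error $\lesssim1/U$. Hence $\frac d{dt}G(|w_{\rm cl}|)=\nu\,(b+O(M^C/U))\,\bar r$ with a constant $\nu\asymp1$. Using $\dot b=\bar r$, we obtain
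\[
  G(|w_{\rm cl}(t)|)-G(|w_{\rm cl}(t_*)|)\approx\frac\nu2\,(b^2-b_*^2)\ge-M^C/U.
\]
As $|w_{\rm cl}(t_*)|\asymp Q^{-2}$, this improves the first hypothesis. The bounds on $r_0$, $r_1$, $a$ and $\beta$ also improve (H1). Thus \eqref{eq:boot} holds up to $t_{\rm end}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the conclusion for $\widehat W$ along every approximate flow. The flow \eqref{eq:flow} is the case $\widehat W=W$.

By \eqref{eq:residual}, the criterion \eqref{eq:stop} is not met for $t\le t_*$. It is met at $t_{\rm end}$, which corresponds to $\tau\le U^{12}/\Lambda<1/2$. At any time in between at which it holds, all residuals are at most $\epsilon/2$ in absolute value. Both labels occur, so that \eqref{eq:two} gives $|F(x)-\bar A(S,x)|\le\epsilon$ for all covered $x$. The size is counted in the next section.
\end{proof}

\subsection{Size of the Network and Discrete Steps}

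There are $n_0+3$ links with at most $\Lambda^4$ neurons each, and these neurons have fan-in at most $\Lambda^2$. The $O(n_0)$ units and plain neurons have fan-in at most $\Lambda^{20}$. The graph therefore has at most $\Lambda^{21}$ edges, and $\Lambda=M^{K^4}$ is polynomial in $n,m,d,1/\epsilon,1/\delta$.

\begin{proof}[Proof of Corollary \ref{cor:gd}]
Let $\eta_0=\Lambda^{-21}$. Let $\widehat W$ be equal to the $k$-th iterate on the $k$-th of consecutive time intervals of lengths $\Lambda\eta_k$, and define $W$ by the differential equation in \eqref{eq:approx}. As long as this is an approximate flow and $t_{\rm end}$ has not been reached, Lemma \ref{lem:links} bounds all gradient entries by $4$. For gradient descent, this gives $\|\widehat W-W\|_\infty\le4\eta_0$. By induction over the steps, \eqref{eq:approx} holds up to $t_{\rm end}$.

For stochastic gradients, each coordinate of $\widehat W-W$ at the grid points is a martingale. We stop it when some coordinate exceeds $\Lambda^{-10}/2$ or $t_{\rm end}$ has been reached. Until then, its increments are at most $8\eta_k$, and $\sum_k\eta_k^2\le\eta_0$. By the maximal Azuma--Hoeffding inequality and a union bound, the first alternative has probability at most $2\Lambda^{21}e^{-\Lambda/C}\le\delta$.
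\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parity}]
Let $A$ solve the linear system over $\mathbb F_2$ that is given by the samples. The $d+k$ inputs fail to span $\mathbb F_2^d$ with probability at most $2^{-k}$. All labels equal $1$ with probability $2^{-d-k}$. Outside these events, the data are admissible, every input is covered, and $\bar A(S,\cdot)$ is the parity.
\end{proof}

\appendix

\section{Wide Links}
\label{app:links}

\begin{proof}[Proof of Lemma \ref{lem:links}]
\emph{The event.} Divide each initial weight by its standard deviation. With probability $1-O(n_0/M)$, all these Gaussians have absolute value at most $M$, and those on the $O(n_0)$ non-idle edges into plain neurons have absolute value at least $1/M$. In a linear link, let $g_j/\Lambda$ be the weight from $u$ to the $j$-th neuron. Since $N\ge\Lambda$, Chebyshev's inequality shows that the mean of the $g_j^2$ is within $\Lambda^{-1/10}$ of $1$, except with probability $C\Lambda^{-4/5}$.

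In a gate link, $\Lambda\le N\le\Lambda^2$. Let $X_j$ be the variable \eqref{eq:envelope} of the $j$-th chain. Each of the following statements fails with probability at most $1/M$.
\begin{itemize}
  \item The mean of the $X_j^2$ is at most $Q^C$, by Markov's inequality.
  \item We have $\max_jX_j\le\Lambda^{1/10}$, by Markov's inequality for $X^{100}$.
  \item The means of $\chi f$, $\chi\nabla f$ and $f^2$ over the chains are within $\Lambda^{-1/10}$ of their expectations at all points of a grid of mesh $\Lambda^{-1/10}$ in $[-1,1]^3$. By Chebyshev's inequality, the failure probability is at most $Q^C\Lambda^{3/10+2/10-1}$.
\end{itemize}
The functions in the last item have Lipschitz constants $CX_j^2$. By the first item, the estimates extend to the whole cube with a tiny error. For $|u|\ge1/2$, the last pre-activation of a chain contains an independent Gaussian summand of variance at least $1/16$, so that $\E f^2\ge1/C$. This proves part 4. The total failure probability is $O(n_0/M)\le\delta$.

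\emph{The dynamics.} By (H1), a weight into a unit, a plain neuron or the output has a gradient of size at most $4$. It therefore moves by at most $4t/\Lambda\le U^C/\Lambda$. This proves part 1.

Let $W_j$ be the weight from the $j$-th neuron or chain of a link into $v$. Since $|W_j(0)|\le M\Lambda^{-10}$, we have $|\widehat W_j|\le U^C/\Lambda$. A weight inside the $j$-th copy has a gradient of size at most $4|\widehat W_j|X_j$, where $X_j=1$ for a linear link. It therefore moves by at most $U^C\Lambda^{-19/10}$.

For a gate link, the output of each chain and its first derivatives thus differ from their initial values by tiny amounts. For a linear link, $\Lambda$ times the output of the $j$-th neuron equals $f_j:=g_jh_u$ up to a tiny error, together with its derivative.

Set $\theta_j=NW_j$ for a gate link and $\theta_j=NW_j/\Lambda$ for a linear link. Then $\theta_j(0)$ is tiny, and so is the effect of replacing $W_j$ by $\widehat W_j$. The choice of $N$ gives $\dot\theta_j=\gamma\avg{r\Delta_vf_j}$ up to a tiny error. Hence $|\theta_j|\le U^C$, and the link contributes $(\theta,f)$ to $z_v$, up to a tiny error in value and first derivatives. This is part 3. Part 2 follows with $w=(\theta,g)$.
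\end{proof}

\end{document}
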